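\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\def\qed{\hfill$\Box$}
\newcommand{\bydef}{\stackrel{\triangle}{=}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\head}[1]{\medskip\noindent{\em #1 }}

\title{Covering by Subspaces:\\
Error Exponents \& Converse Concentration\\
in the Quantum Hamming Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small
\begin{quote}
Let $P$ be a density matrix and $M$ a ``mass'' matrix on $\CC^d$, both
positive definite. The Hamming blowup of a subspace of
$(\CC^d)^{\otimes n}$ is the span of its images under operators acting on
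at most $nD$ coordinates. For subspaces spanned by strings this is the
usual blowup of a set, and Kontoyiannis and Sezer found the best trade-off
between the mass of a set and the exponent of the probability that its
blowup misses. For every $0<D<1$, we determine exactly how far this
trade-off improves when all subspaces are allowed. This gives a sharp
converse to quantum measure concentration. It also shows that hypothesis
testing need not be the limiting case as $D\to0$; it is recovered from a
second formula, for diagonal $P,M$ and subspaces that respect types.
Finally, we solve the reverse isoperimetric problem for dimension at every
length and radius, apart from at most two values of the dimension. In
particular, the smallest subspace whose blowup is the whole space has
dimension within one of the rounded-up sphere-covering bound.
\end{quote}
}

\section{Introduction}

Let $A$ be a set with $d\geq2$ elements, let $\cH=\CC^A$, and regard the
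strings $x_1^n\in A^n$ as an orthonormal basis of $\cH^{\otimes n}$. For
$0\leq t\leq n$, let $\cO_t$ be the linear span of the operators that act
on at most $t$ coordinates, and as the identity on the others. Its
dimension is
$$N_t\bydef\sum_{k=0}^t\binom nk(d^2-1)^k.$$
For a space of operators $\cL$ and a subspace $C$, write
$\cL C=\spn\{L\psi:L\in\cL,\ \psi\in C\}$. The {\em $D$-blowup} of a
subspace $C_n\subset\cH^{\otimes n}$ is
$$[C_n]_D\bydef\cO_{\lfloor nD\rfloor}C_n.$$
This notion goes back to Winter \cite{winter} and to Osborne and Winter
\cite{ow}; see \cite{bt} for recent developments. When $C_n$ is spanned by
a set of strings, $[C_n]_D$ is spanned by the strings within Hamming
distance $nD$ of that set.

Fix positive definite matrices $P$ and $M$ on $\cH$, with $\Tr P=1$. The
{\em probability} and the {\em mass} of $C_n$ are
$$P^n(C_n)\bydef\Tr(P^{\otimes n}\Pi_{C_n}),\qquad
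M^n(C_n)\bydef\Tr(M^{\otimes n}\Pi_{C_n}),$$
where $\Pi_{C_n}$ is the orthogonal projection onto $C_n$. Since $\cO_t$
does not depend on the basis of $\cH$, we take $P$ to be diagonal and
identify it with a distribution on $A$. The matrix $M$ need not commute
with $P$. We look for subspaces of small mass for which
$$\Pr\{\mbox{``error''}\}\bydef1-P^n([C_n]_D)$$
decays as quickly as possible. All logarithms are natural.

For diagonal $M$ and for {\em sets} of strings, this problem was solved by
Kontoyiannis and Sezer \cite{ks}, building on \cite{k}. Specialized to
Hamming distance, their theorem says that the best error exponent at mass
$e^{nR}$ is
\begin{equation}
E^*(R,D)=\inf_{Q\,:\,R(D;Q,M)>R}H(Q\|P).
\label{eq:ks}
\end{equation}
Here $H(Q\|P)$ is the relative entropy, and $R(D;Q,M)$ is the minimum of
$I(X;Y)+E[\log M(Y)]$ subject to $X\sim Q$ and $\Pr\{X\neq Y\}\leq D$. No
sequence of sets does better than (\ref{eq:ks}). Subspaces do, and our main
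result says by exactly how much.

\head{Example: Measure Concentration on $n$ Qubits.}

Take $A=\{0,1\}$ and $M=P$. Concentration of measure remains true for
subspaces \cite{ow}: unless $P^n(C_n)$ is exponentially small,
$P^n([C_n]_D)$ tends to one for each $D>0$. The converse question is how
improbable a subspace can be while its blowup is still almost certain.

Consider the case worked out in \cite{ks}, with $P(1)=0.4$ and $D=0.3$.
Sets of probability $e^{-nr}$ can have an infinite error exponent for
$r<0.6109$, and they have exponent zero for $r>0.6393$. For subspaces we
will see that the exponent is infinite all the way up to
$r=\log2.5\approx0.9163$, beyond which no nonzero subspace is improbable
enough. The trade-off for other values of $D$ and $P$ is given in
Corollary~3.

\section{Results}

For $R\in{\mathbb R}$ and $0\leq D<1$, let
$$\tilde E(R,D)\bydef\sup_{\{C_n\}}\ \liminf_{n\to\infty}
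-\frac1n\log\Big[1-P^n([C_n]_D)\Big],$$
where the supremum is over all sequences of subspaces with
$\limsup_n\frac1n\log M^n(C_n)\leq R$.

Two functions enter the answer. For a distribution $J$ on any finite
alphabet, let $R(D;J)$ be Shannon's rate-distortion function under Hamming
distortion. With $U$ the uniform distribution on $A$, put
\begin{equation}
S(D;Q)\bydef\big[R(D;Q\times U)-\log d\big]^+,
\label{eq:S}
\end{equation}
where each pair in $A\times A$ counts as a single letter. Next, let
$\mu(a)$, $a\in A$, be the eigenvalues of $M$, and put
$$\Gamma(S)\bydef S+\min_{\nu\,:\,H(\nu)\geq S}\ \sum_a\nu(a)\log\mu(a),
\qquad0\leq S\leq\log d.$$
The minimum is a nondecreasing, convex and lower semicontinuous function of
$S$, so $\Gamma$ is continuous and strictly increasing.

\head{Theorem 1.}
For all positive definite $P$ and $M$ as above, all $0<D<1$ and all
$R\in{\mathbb R}$,
$$\tilde E(R,D)=\inf_{Q\,:\,\Gamma(S(D;Q))>R}H(Q\|P),$$
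where $Q$ ranges over the distributions on $A$, and $\inf\emptyset=\infty$.

\medskip

When subspaces are measured by their dimension, there is an exact answer
for finite $n$. An $m$-dimensional subspace $C$ obviously has
$\dim\cO_tC\leq\min\{mN_t,d^n\}$.

\head{Theorem 2.}
Let $d\geq2$, $n\geq1$, $0\leq t\leq n$ and $1\leq m\leq d^n$. If
$|m-d^n/N_t|\geq1$, then almost every $m$-dimensional subspace $C$ of
$\cH^{\otimes n}$ satisfies
$$\dim\cO_tC=\min\{mN_t,\,d^n\}.$$
In particular, the least dimension of a subspace with
$\cO_tC=\cH^{\otimes n}$ is either $\lceil d^n/N_t\rceil$ or
$\lceil d^n/N_t\rceil+1$.

\head{Remarks.}

{\em 1. Evaluating the rate. }
Write $\lambda\succeq J$ if the probability vector
$\lambda_1\geq\lambda_2\geq\cdots$ majorizes $J$. Erokhin's formula
\cite{erokhin} (see also \cite{hv}) can be put in the form
\begin{equation}
R(D;J)=H(J)-\Phi(D;J),\qquad
\Phi(D;J)\bydef\max_{\lambda\succeq J,\ \lambda_1\geq1-D}H(\lambda);
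\label{eq:erokhin}
\end{equation}
a proof is included in Section~3. Thus $S(D;Q)=[H(Q)-\Phi(D;Q\times U)]^+$.
If $\min_aQ(a)\geq dD/(d^2-1)$, the maximizer has $\lambda_1=1-D$ and all
its other entries equal, so that
\begin{equation}
S(D;Q)=\big[H(Q)-h(D)-D\log(d^2-1)\big]^+,
\label{eq:explicit}
\end{equation}
with $h$ the binary entropy function. For $d=2$ and $D\leq3/4$,
(\ref{eq:explicit}) holds for every $Q$. Indeed, with $q=\min_aQ(a)$, both
sides are nonincreasing in $D$ and both vanish at $D=3q/2$, since
$(1-\frac{3q}2,\frac q2,\frac q2,\frac q2)$ is a refinement of $(1-q,q)$.

{\em 2. Universality. }
The subspaces constructed for Theorem~1 depend only on $R$, $D$ and $M$.
One sequence is optimal for every $P$, whatever its eigenvalues and
eigenvectors. This extends the universality noted in \cite{ks}, by the
symmetrization device of \cite{jhhh}.

{\em 3. Earlier bounds. }
Theorem~2 has no counterpart for sets. On the binary cube with $0<D<1/2$
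fixed, the Elias bound \cite{ms} shows that disjoint balls of radius $nD$
fill only an exponentially small part of the space. For qubits, the quantum
Gilbert--Varshamov bound \cite{crss} gives $\dim\cO_tC=mN_t$ for $m$ up to
about $2^n/N_{2t}$. The closest general result that we know is the theorem
of Blomenhofer and Casarotti \cite{bc} on sums of generic subspaces from an
invariant family. Its excluded window has half-width equal to the dimension
of one summand, which here is $N_t$, exponentially large when $t=nD$. In
Theorem~2 the half-width is one. We do not settle the at most two values of
$m$ that remain.

{\em 4. Scope. }
Unlike \cite{ks}, we treat only Hamming distance. Also, a blowup is a
linear span, with no bound on the coefficients. The results therefore
concern the geometry in which the concentration inequality of \cite{ow} is
stated. They are not coding theorems for quantum rate-distortion
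\cite{dhw}, where the encoder and decoder must be physical channels.

\head{Example 1: Hypothesis Testing.}

Take $P=P_1$ and $M=P_0$ to be two density matrices, and let $R=-r$. At
$D=0$, a subspace is a projective test between $P_0^{\otimes n}$ and
$P_1^{\otimes n}$, and we have the problem solved by Hoeffding
\cite{hoeffding} and, for noncommuting states, by Hayashi \cite{hayashi}
and Nagaoka \cite{nagaoka}. For sets, $R(D;Q,M)$ is continuous at $D=0$,
which is how testing and covering fit into the single formula
(\ref{eq:ks}). For subspaces this fails.

\head{Corollary 1.} (Hypothesis Testing)
For $0<D<1$, the exponent $\tilde E(-r,D)$ depends only on the spectra of
$P_0$ and $P_1$. If $P_0=P_1\neq I/d$, then for all small enough $r>0$,
$$\tilde E(-r,0)=0\qquad\mbox{and}\qquad\inf_{0<D<1}\tilde E(-r,D)>0.$$

To see the last inequality, let $\nu\neq P$ be a rearrangement of $P$. Then
$\Gamma(H(P))\leq-H(\nu\|P)<0$. Since $S(D;Q)\leq H(Q)$, Theorem~1 bounds
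the exponent below by $\inf\{H(Q\|P):\Gamma(H(Q))>-r\}$. This does not
depend on $D$, and it is positive for $r<H(\nu\|P)$.

\head{Example 2: Lossy Data Compression.}

With $M=I$, mass is dimension, $\Gamma(S)=S$, and (\ref{eq:ks}) is Marton's
exponent \cite{marton}. Replacing a codebook by a subspace saves a definite
amount of rate.

\head{Corollary 2.} (Covering with Few Dimensions)
For $M=I$, $R\geq0$ and $0<D<1$,
$$\tilde E(R,D)\geq E^*(R+D\log d,\,D).$$
If moreover $d=2$ and $D\leq1/2$, then $\tilde E(R,D)=E^*(R+D\log3,\,D)$.

\medskip

The equality follows from (\ref{eq:explicit}). For the inequality, let
$\lambda$ achieve $\Phi(D;Q)$, and split each of its entries except the
first into $d$ equal parts. The resulting vector majorizes $Q\times U$, so
$\Phi(D;Q\times U)\geq\Phi(D;Q)+(1-\lambda_1)\log d$. If $R(D;Q)>0$ then
$\lambda_1=1-D$, since otherwise moving $\lambda$ towards the decreasing
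rearrangement of $Q$ would increase its entropy. In all cases, therefore,
$S(D;Q)\leq[R(D;Q)-D\log d]^+$.

\head{Example 3: Measure Concentration on $n$ Qubits.}

Return to $A=\{0,1\}$ and $M=P$, with $P(1)=p<1/2$, and write $H(u\|p)$ for
the relative entropy between Bernoulli distributions. Here
$\Gamma(h(u))=-H(u\|p)$ for $1/2\leq u\leq1$, so Theorem~1 and
(\ref{eq:explicit}) give the following.

\head{Corollary 3.} (Converse Quantum Concentration)
Let $0<D\leq3/4$ and $0<r\leq\log(1/p)$, and let $u$ be the smallest number
in $[1/2,1]$ with $H(u\|p)\geq r$. The best error exponent of subspaces
with $\limsup_n\frac1n\log P^n(C_n)\leq-r$ is
$$\inf\big\{H(q\|p)\;:\;h(q)>h(u)+h(D)+D\log3\big\}.$$

The exponent is infinite for all these $r$ once $h(D)+D\log3\geq\log2$,
which happens at $D\approx0.1893$. This covers the case in the
introduction.

It is observed in \cite{ks} that the extremal sets for the converse problem
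are random, and look nothing like the Hamming balls of the isoperimetric
problem. For subspaces the two come together. The optimal $C_n$ built below
are arbitrarily small perturbations of the span of a Hamming ball around
$1^n$ in the subcube $\{x_1=1\}$, with its outer shell partly filled.

\head{Extension: Subspaces that Respect Types.}

The discontinuity in Corollary~1 comes from superposing strings of
different types. Call a subspace {\em graded} if it has a basis in which
each vector is a combination of strings of a single type. Subspaces spanned
by strings are graded. For a pair $(X,Y)$ with law $J$ on $A\times A$, let
$\alpha=\Pr\{X\neq Y\}$ and let $J_=$ be the law of $X$ given $X=Y$. For
$\alpha\leq D<1$, define
\begin{align*}
f(D;J)&\bydef\Big[(1-\alpha)\,
R\Big(\frac{D-\alpha}{1-\alpha};J_=\Big)-H(Y|X)\Big]^++E[\log M(Y)],\\
\hat R(D;Q,M)&\bydef\min_{J\,:\,X\sim Q,\ \alpha\leq D}f(D;J).
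\end{align*}

\head{Theorem 3.}
Let $P$ and $M$ both be diagonal, $0\leq D<1$ and $R\in{\mathbb R}$. If the
supremum defining $\tilde E(R,D)$ is restricted to graded subspaces, its
value is
$$\inf_{Q\,:\,\hat R(D;Q,M)>R}H(Q\|P).$$

As $D\to0$, $\hat R(D;Q,M)$ tends to $\hat R(0;Q,M)=H(Q)+E_Q[\log M]$,
which is $-H(Q\|P_0)$ when $M=P_0$. So in this class Hoeffding's exponent
is again part of one formula.

\section{Proofs}

For a type $Q$ of length $n$, let $T_Q$ be its type class, $\cT_Q$ the span
of $T_Q$, and $\Pi_Q$ the projection onto $\cT_Q$. We use the following
standard facts \cite{ck}. There are polynomially many types,
$|T_Q|=e^{nH(Q)+o(n)}$, $P^n(T_Q)=e^{-nH(Q\|P)+o(n)}$, and $R(D;J)$ is
uniformly continuous in $(D,J)$. All $o(n)$ terms are uniform over types
and radii.

We start by verifying (\ref{eq:erokhin}). Given $X\sim J$ and $Y$ with
$\Pr\{X\neq Y\}\leq D$, let $\lambda$ be the average over $Y$ of the
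decreasing rearrangement of the conditional law of $X$. Then
$\lambda\succeq J$, $\lambda_1\geq1-D$ and $H(\lambda)\geq H(X|Y)$.
Conversely, if $\lambda\succeq J$ then $J$ is an average of permutations of
$\lambda$. So we can write $X=\pi(Z)$, where $Z\sim\lambda$ and $\pi$ is an
independent random bijection. Then $Y=\pi(1)$ has
$\Pr\{X\neq Y\}=1-\lambda_1$ and $H(X|Y)\geq H(X|\pi)=H(\lambda)$.

\subsection*{Proof of Theorem 1}

The first lemma computes the ``volume of a ball'' as seen from one type
class. For a type $J$ of length $n$ on a fixed alphabet, let $\beta_t(J)$
be the dimension of the span of those functions on $T_J$ that depend on at
most $t$ coordinates.

\head{Lemma 1.}
We have $\beta_t(J)=e^{n\Phi(t/n;J)+o(n)}$ and, for every type $Q$ on $A$,
$$\dim(\Pi_Q\cO_t)=e^{n\Phi(t/n;Q\times U)+o(n)}.$$

\head{Proof.}
The first part rests on a known description of low-degree functions on a
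type class; see \cite{fow}. Let $b$ be the alphabet size, and let
$V_\lambda$ be the irreducible representation of the symmetric group
indexed by a partition $\lambda$ of $n$. We need three facts \cite{sagan}.
\begin{itemize}
\item By Young's rule, $V_\lambda$ occurs in the functions on $T_J$ if and
only if $\lambda/n\succeq J$. Its multiplicity counts semistandard tableaux
on $b$ letters, so it is at most $(n+1)^{b^2}$.
\item By the branching rule, $V_\lambda$ has a nonzero vector fixed by all
permutations of the last $n-t$ coordinates if and only if
$\lambda_1\geq n-t$.
\item By the hook formula, $\log\dim V_\lambda=nH(\lambda/n)+O(\log n)$
when $\lambda$ has at most $b$ parts.
\end{itemize}
A function on $T_J$ depends only on the first $t$ coordinates exactly when
it is fixed by all permutations of the others. Hence the space defining
$\beta_t(J)$ is the sum of all copies of those $V_\lambda$ with
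$\lambda_1\geq n-t$. It follows that $\frac1n\log\beta_t(J)$ is within
$o(1)$ of the maximum in (\ref{eq:erokhin}), with $D=t/n$, restricted to
vectors whose entries are multiples of $1/n$. The restriction costs $o(1)$,
because rounding down every entry except the first, and adding the
remainder to the first, preserves both constraints.

For the second part, view a matrix on $\cH$ as a function on $A\times A$.
Let $\Theta$ act on row $x$ of such a matrix by an invertible linear map
taking the $x$th unit vector to $(1,\ldots,1)$. Then $\Theta$ is invertible
and takes the identity matrix to the constant function~1. So
$\Theta^{\otimes n}$ takes $\cO_t$ onto the span of the functions on
$(A\times A)^n$ that depend on at most $t$ coordinates. It also commutes
with left multiplication by $\Pi_Q$, which only deletes rows. Therefore
$\dim(\Pi_Q\cO_t)$ is the dimension of the restriction of that span to
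$T_Q\times A^n$. It lies between $\max_J\beta_t(J)$ and $\sum_J\beta_t(J)$,
where $J$ runs over the joint types with first marginal $Q$. Every such $J$
majorizes $Q\times U$, so $\Phi(t/n;J)\leq\Phi(t/n;Q\times U)$, and one of
them is within $O(1/n)$ of $Q\times U$. \qed

\medskip

Let $w_n(k)$ be the sum of the $k$ smallest eigenvalues of $M^{\otimes n}$.
By Ky Fan's principle, it is the least mass of a $k$-dimensional subspace.

\head{Lemma 2.}
If $\frac1n\log k_n\to S\in[0,\log d)$, then
$\frac1n\log w_n(k_n)\to\Gamma(S)$.

\head{Proof.}
The eigenvalues are indexed by strings, and a string of type $\nu$ has
eigenvalue $\exp\{n\sum_a\nu(a)\log\mu(a)\}$. For the upper bound, take
$k_n$ strings of one type close to any $\nu$ with $H(\nu)>S$. For the lower
bound, fix $\eta>0$ and note that eventually fewer than $k_n/2$ strings
have a type of entropy below $S-\eta$. Both bounds tend to $\Gamma(S)$ by
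continuity. \qed

\medskip

We now prove the {\em converse} part. If $R<\Gamma(0)=\log\min_a\mu(a)$,
then $C_n=\{0\}$ eventually, and both sides of the theorem are zero. Assume
from now on that $R\geq\Gamma(0)$.

For any subspace $V$ and type $Q$, the operator $\Pi_Q\Pi_V\Pi_Q$ lies
between $0$ and $I$ and has rank $\dim\Pi_QV$. Since
$P^{\otimes n}\geq\Pi_Q\,P^n(T_Q)/|T_Q|$, this gives
\begin{equation}
1-P^n(V)\geq P^n(T_Q)\Big(1-\frac{\dim\Pi_QV}{|T_Q|}\Big).
\label{eq:miss}
\end{equation}
Let $\{C_n\}$ satisfy the mass constraint, and take any $Q$ with
$\Gamma(S(D;Q))>R$. Then $S(D;Q)>0$, and we can choose $0<S'<S(D;Q)$ with
$\Gamma(S')>R$. By Lemma~2, $\dim C_n\leq e^{nS'}$ eventually. For types
$Q_n\to Q$, Lemma~1 gives
$$\frac{\dim\Pi_{Q_n}[C_n]_D}{|T_{Q_n}|}
\leq\frac{\dim(\Pi_{Q_n}\cO_{\lfloor nD\rfloor})\,\dim C_n}{|T_{Q_n}|}
\leq e^{-n[S(D;Q)-S']+o(n)}\to0.$$
By (\ref{eq:miss}), the error probability is at least $e^{-nH(Q\|P)+o(n)}$.
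Taking the infimum over $Q$ proves the converse.

\medskip

For the {\em direct} part we need a substitute for the type-covering lemma.
Spaces of linear maps carry the Hilbert--Schmidt norm. For such a space,
the sums $\sum_jL_jL_j^*$ and $\sum_jL_j^*L_j$ over an orthonormal basis do
not depend on the basis, and their traces equal the dimension of the space.
Also, if $L(z)$ is a smooth curve of maps of constant rank, then
\begin{equation}
L'(0)\ker L(0)\subset\im L(0).
\label{eq:tangent}
\end{equation}
This follows by extending a kernel vector to a smooth curve
$\xi(z)\in\ker L(z)$ and differentiating $L(z)\xi(z)=0$. The use of
(\ref{eq:tangent}) at a map of maximal rank is due to Flanders
\cite{flanders}.

\head{Lemma 3.}
Let $\cL$ be a space of linear maps $\cX\to\cY$, with $\dim\cL=s\geq1$ and
$\dim\cY=b$, for which $\sum_jL_jL_j^*$ is a multiple of the identity. Then
there is a subspace $B\subset\cX$ with
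$$\cL B=\cY\qquad\mbox{and}\qquad\dim B\leq1+(1+b/s)\log b.$$

\head{Proof.}
We add vectors to $B$ one at a time. Suppose that $V=\cL B$ has codimension
$c$. Choose $\psi\in\cX$ to maximize the rank of the map $\cL\to\cY/V$
given by $L\mapsto L\psi$. Let $V'=V+\cL\psi$ have codimension $c'$, so
that the kernel ${\cal K}$ of this map has codimension $c-c'$ in $\cL$.

For any $\psi'\in\cX$, the rank is constant along $\psi+z\psi'$ for small
$z$. By (\ref{eq:tangent}), $L\psi'\in V'$ for all $L\in{\cal K}$. Thus
$\Pi L=0$ for $L\in{\cal K}$, where $\Pi$ projects onto the orthogonal
complement of $V'$. Using an orthonormal basis of $\cL$ that extends one of
${\cal K}$,
$$\frac sb\,c'=\sum_j\|\Pi L_j\|^2\leq c-c'.$$
So each new vector divides the codimension by at least $1+s/b$. Since
$\log(1+s/b)\geq1/(1+b/s)$, the codimension is below one after more than
$(1+b/s)\log b$ steps. \qed

\medskip

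The lemma applies to $\cL=\Pi_Q\cO_t$, with $\cY=\cT_Q$. Indeed, this space
is invariant under conjugation by tensor products of diagonal unitaries and
by permutations of the coordinates. So $\sum_jL_jL_j^*$ commutes with all
of these, which makes it diagonal and constant on $T_Q$.

Let $G=\{Q:\Gamma(S(D;Q))\leq R\}$. This set is compact and contains the
point masses. Put $S_0=\max_{Q\in G}S(D;Q)$, so that $\Gamma(S_0)\leq R$.
We have $S_0<\log d$, because $\Phi(D;Q\times U)>0$ when $D>0$. Set
$t=\lfloor nD\rfloor-1$. By Lemmas~1 and~3, for each type $Q\in G$ there is
a subspace $B_Q$ with
$$\Pi_Q\cO_tB_Q=\cT_Q,\qquad\dim B_Q\leq e^{nS_0+o(n)}.$$

Next we symmetrize. Let $B_n$ be the span of the spaces $g^{\otimes n}B_Q$,
over all types $Q\in G$ and all unitaries $g$ on $\cH$. The operators
$g^{\otimes n}$ are symmetric tensors, so their span has dimension at most
$(n+1)^{d^2}$, and $\dim B_n\leq e^{nS_0+o(n)}$. That span contains each
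$\Pi_Q$, as a Fourier coefficient of $g^{\otimes n}$ over diagonal $g$. Now
$\cO_tB_n$ is invariant under every $g^{\otimes n}$, and hence under every
$\Pi_Q$. Therefore
\begin{equation}
\cO_tB_n\supset g^{\otimes n}\cT_Q
\quad\mbox{for all types $Q\in G$ and all unitaries $g$.}
\label{eq:contains}
\end{equation}

The remaining unit of radius is used to lower the mass. There is a subspace
$B'\subset\cH^{\otimes(n-1)}$, of dimension $k\leq d\dim B_n$, with
$B_n\subset\cH\otimes B'$. Let $v_1,\ldots,v_k$ be a basis of $B'$, and let
$u_1,\ldots,u_k$ be orthonormal eigenvectors for the $k$ smallest
eigenvalues of $M^{\otimes(n-1)}$. Let $e\in\cH$ be a unit eigenvector for
the smallest eigenvalue $\mu_{\min}$ of $M$, and let $e'$ be a unit vector
orthogonal to $e$. For $\delta>0$, define
$$C_n\bydef\spn\{e\otimes u_i+\delta\,e'\otimes v_i\;:\;1\leq i\leq k\}.$$
For any $a\in\cH$, there is an operator on the first coordinate that kills
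$e$ and sends $e'$ to $a$. It takes the $i$th vector above to
$\delta\,a\otimes v_i$. Hence $\cO_1C_n\supset B_n$, and
$[C_n]_D\supset\cO_tB_n$.

As $\delta\to0$, the mass $M^n(C_n)$ tends to $\mu_{\min}w_{n-1}(k)$.
Choose $\delta$ so that it is at most twice this limit. By Lemma~2,
$\limsup_n\frac1n\log M^n(C_n)\leq\Gamma(S_0)\leq R$. By
(\ref{eq:contains}),
$$1-P^n([C_n]_D)\leq\sum_{{\rm types}\ Q\notin G}P^n(T_Q)
\leq\exp\Big\{-n\inf_{Q\notin G}H(Q\|P)+o(n)\Big\}.$$
This proves the direct part. Since (\ref{eq:contains}) holds for every $g$,
the same bound holds in any eigenbasis of $P$, as claimed in Remark~2. \qed

\subsection*{Proof of Theorem 2}

Both halves of the theorem come from one lemma. It counts the dimensions of
the loci of given rank, as in the study of geometric rank \cite{kmz}. These
are bounded by a trace inequality, in the spirit of the link between
semistability and slice rank in \cite{capset}.

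\head{Lemma 4.}
Let $\cL$ be a space of linear maps $\cX\to\cY$, with $\dim\cL=s$,
$\dim\cX=a$ and $\dim\cY=b$. Suppose that $\sum_jL_j^*L_j$ and
$\sum_jL_jL_j^*$ are both multiples of the identity. If $k$ is an integer
with
$$k\geq\frac sa+\frac sb,$$
then for almost every $(\xi_1,\ldots,\xi_k)\in\cX^k$, no nonzero $L\in\cL$
vanishes at all the $\xi_i$.

\head{Proof.}
For $r\geq1$, let $Z_r$ be the set of elements of $\cL$ of rank exactly
$r$. It is a locally closed complex algebraic set, invariant under nonzero
scalars. By (\ref{eq:tangent}), its tangent space at a smooth point $L$
lies in
$${\cal K}=\{F\in\cL:F\ker L\subset\im L\}.$$
Let $\Pi$ and $\Sigma$ be the projections onto $\im L$ and
$(\ker L)^\perp$; both have rank $r$. Each $F\in{\cal K}$ satisfies
$(I-\Pi)F(I-\Sigma)=0$, and so $\|F\|^2\leq\|\Pi F\|^2+\|F\Sigma\|^2$. Sum
this over an orthonormal basis of ${\cal K}$, and then enlarge the
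right-hand side by extending that basis to one of $\cL$. We get
$$\dim{\cal K}\leq\Tr\Big(\Pi\sum_jL_jL_j^*\Big)
+\Tr\Big(\Sigma\sum_jL_j^*L_j\Big)=\frac{rs}b+\frac{rs}a\leq rk.$$
Hence $\dim Z_r\leq rk$.

Now consider the tuples $(\CC L,\xi_1,\ldots,\xi_k)$ with $L\in Z_r$ and
all $\xi_i\in\ker L$. They form an algebraic family of dimension at most
$$(rk-1)+k(a-r)=ka-1.$$
Its image in $\cX^k$ lies in a proper algebraic subset, which has measure
zero. There are only finitely many values of $r$. \qed

\medskip

Write $N=N_t$. The space $\cO_t$ has an orthogonal basis of unitaries
$W_1,\ldots,W_N$, namely the tensor products of Weyl (clock and shift)
matrices with at most $t$ factors different from $I$. Let $C$ be spanned by
independent standard complex Gaussian vectors $\psi_1,\ldots,\psi_m$, so
that $C$ is a uniformly distributed $m$-dimensional subspace.

Suppose first that $m\leq d^n/N-1$. Take $\cX=(\cH^{\otimes n})^m$ and
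$\cY=\cH^{\otimes n}$, and let $\cL$ be spanned by the $mN$ maps
$F_{ij}(\psi_1,\ldots,\psi_m)=W_j\psi_i$. These maps are orthogonal and
have equal norms, and
$$\sum_{i,j}F_{ij}^*F_{ij}=NI,\qquad\sum_{i,j}F_{ij}F_{ij}^*=mNI.$$
Here $s/a+s/b=(m+1)N/d^n\leq1$. By Lemma~4 with $k=1$, the $mN$ vectors
$W_j\psi_i$ are almost surely linearly independent.

Suppose next that $m\geq d^n/N+1$. Take $\cX=\cH^{\otimes n}$ and
$\cY=\CC^N$. For each linear functional $\ell$ on $\cH^{\otimes n}$, let
$$F_\ell(\psi)=\big(\ell(W_1\psi),\ldots,\ell(W_N\psi)\big),$$
and let $\cL$ be the space of these maps. Write $F_x$ for the map given by
the coordinate functional of $x\in A^n$. Since $\sum_jW_jW_j^*=NI$, the
$F_x$ are orthogonal and have equal norms. Moreover,
$$\sum_xF_x^*F_x=\sum_jW_j^*W_j=NI,\qquad
\sum_xF_xF_x^*=\big(\Tr W_iW_j^*\big)_{i,j}=d^nI.$$
Here $s/a+s/b=1+d^n/N\leq m$. By Lemma~4 with $k=m$, almost surely no
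nonzero functional vanishes on all the $W_j\psi_i$. That is,
$\cO_tC=\cH^{\otimes n}$. \qed

\subsection*{Proof of Theorem 3}

Let $t=\lfloor nD\rfloor$, and for types $Q,\nu$ let
$N_{Q,\nu}=\dim(\Pi_Q\cO_t\Pi_\nu)$. Call a {\em pattern} a choice of
$k\leq t$ coordinates together with an off-diagonal matrix unit on each of
them. The space $\cO_t$ is the direct sum, over patterns, of the pattern
tensored with the span of the diagonal matrices that act on at most $t-k$
of the remaining coordinates. Different patterns occupy disjoint sets of
matrix entries.

Multiplying a summand by $\Pi_Q$ and $\Pi_\nu$ either annihilates it or
leaves only entries of one joint type $J$, with marginals $Q,\nu$ and
$n\alpha=k$. In the latter case the diagonal factor is restricted to the
type class $T_{J_=}$ of length $n-k$. Exactly $|T_J|/|T_{J_=}|$ patterns
lead to a given $J$. By Lemma~1 and (\ref{eq:erokhin}),
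\begin{align*}
N_{Q,\nu}&=\sum_J\frac{|T_J|}{|T_{J_=}|}\,\beta_{t-n\alpha}(J_=)\\
&=\sum_J\exp\Big\{nH(J)
-n(1-\alpha)R\Big(\frac{D-\alpha}{1-\alpha};J_=\Big)+o(n)\Big\},
\end{align*}
where $J$ runs over the joint types with marginals $Q,\nu$ and
$\alpha\leq D$.

If $Q$ is a type, any $J$ allowed in the definition of $\hat R(D;Q,M)$ is
within $O(1/n)$ of an allowed joint type: round its off-diagonal entries
down, and move the excess in each row to the diagonal. As $f(D;\cdot)$ is
uniformly continuous, we obtain
\begin{equation}
\min_{\nu\,:\,N_{Q,\nu}>0}\
\max\Big\{1,\frac{|T_Q|}{N_{Q,\nu}}\Big\}\,e^{nE_\nu[\log M]}
=e^{n\hat R(D;Q,M)+o(n)}.
\label{eq:graded}
\end{equation}
A graded $C_n$ is the direct sum of the spaces $C_{n,\nu}=C_n\cap\cT_\nu$,
and its mass is $\sum_\nu e^{nE_\nu[\log M]}\dim C_{n,\nu}$.

For the {\em converse}, let $\hat R(D;Q,M)>R$ and take types $Q_n\to Q$. If
$\dim\Pi_{Q_n}[C_n]_D>|T_{Q_n}|/2$, then some $\nu$ has
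$$N_{Q_n,\nu}\dim C_{n,\nu}\geq\frac{|T_{Q_n}|}{2(n+1)^d}.$$
In particular $\dim C_{n,\nu}\geq1$, and (\ref{eq:graded}) gives
$M^n(C_n)\geq e^{n\hat R(D;Q_n,M)+o(n)}$. By compactness, $\hat R$ is lower
semicontinuous in $Q$, so the mass constraint allows this for only finitely
many $n$. For all other $n$, (\ref{eq:miss}) shows that the error
probability is at least $P^n(T_{Q_n})/2$.

For the {\em direct} part, take each type $Q$ with $\hat R(D;Q,M)\leq R$,
together with the $\nu$ achieving the minimum in (\ref{eq:graded}). The
space $\Pi_Q\cO_t\Pi_\nu$ of maps $\cT_\nu\to\cT_Q$ has the same symmetries
as $\Pi_Q\cO_t$. Lemma~3 therefore gives a subspace $B_Q\subset\cT_\nu$, of
mass at most $e^{nR+o(n)}$, with $\Pi_Q\cO_tB_Q=\cT_Q$. The sum $C_n$ of
these subspaces is graded and satisfies the mass constraint. Its blowup is
invariant under $g^{\otimes n}$ for all diagonal unitaries $g$, hence under
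each $\Pi_Q$, and so it contains all these $\cT_Q$. Summing $P^n(T_Q)$ over
the remaining types gives the stated exponent. \qed

\begin{thebibliography}{99}

\bibitem{bt}
S.~Beigi and M.~Tomamichel.
Strong converses for quantum channel capacities from blowing-up lemmata.
arXiv:2609.11771, 2026.

\bibitem{capset}
J.~Blasiak, T.~Church, H.~Cohn, J.A. Grochow, E.~Naslund, W.F. Sawin, and
C.~Umans.
On cap sets and the group-theoretic approach to matrix multiplication.
{\em Discrete Analysis}, Paper No.~3, 2017.

\bibitem{bc}
A.T. Blomenhofer and A.~Casarotti.
Nondefectivity of invariant secant varieties.
arXiv preprint, 2023.

\bibitem{crss}
A.R. Calderbank, E.M. Rains, P.W. Shor, and N.J.A. Sloane.
Quantum error correction and orthogonal geometry.
{\em Phys. Rev. Lett.}, 78:405--408, 1997.

\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner.
{\em Information Theory: Coding Theorems for Discrete Memoryless Systems}.
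Academic Press, New York, 1981.

\bibitem{dhw}
N.~Datta, M.-H. Hsieh, and M.M. Wilde.
Quantum rate distortion, reverse Shannon theorems, and source-channel
separation.
{\em IEEE Trans. Inform. Theory}, 59(1):615--630, 2013.

\bibitem{erokhin}
V.~Erokhin.
$\varepsilon$-entropy of a discrete random variable.
{\em Theory Probab. Appl.}, 3:97--100, 1958.

\bibitem{fow}
Y.~Filmus, R.~O'Donnell, and X.~Wu.
A log-Sobolev inequality for the multislice, with applications.
In {\em Innovations in Theoretical Computer Science}, 2019.

\bibitem{flanders}
H.~Flanders.
On spaces of linear transformations with bounded rank.
{\em J. London Math. Soc.}, 37:10--16, 1962.

\bibitem{hayashi}
M.~Hayashi.
Error exponent in asymmetric quantum hypothesis testing and its application
to classical-quantum channel coding.
{\em Phys. Rev. A}, 76:062301, 2007.

\bibitem{hv}
S.-W. Ho and S.~Verd\'u.
On the interplay between conditional entropy and error probability.
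{\em IEEE Trans. Inform. Theory}, 56(12):5930--5942, 2010.

\bibitem{hoeffding}
W.~Hoeffding.
Asymptotically optimal tests for multinomial distributions.
{\em Ann. Math. Statist.}, 36:369--408, 1965.

\bibitem{jhhh}
R.~Jozsa, M.~Horodecki, P.~Horodecki, and R.~Horodecki.
Universal quantum information compression.
{\em Phys. Rev. Lett.}, 81:1714--1717, 1998.

\bibitem{k}
I.~Kontoyiannis.
Sphere-covering, measure concentration, and source coding.
{\em IEEE Trans. Inform. Theory}, 47:1544--1552, 2001.

\bibitem{ks}
I.~Kontoyiannis and A.D. Sezer.
A remark on unified error exponents: Hypothesis testing, data compression
and measure concentration.
arXiv:math/0210055, 2002.

\bibitem{kmz}
S.~Kopparty, G.~Moshkovitz, and J.~Zuiddam.
Geometric rank of tensors and subrank of matrix multiplication.
In {\em Computational Complexity Conference}, 2020.

\bibitem{ms}
F.J. MacWilliams and N.J.A. Sloane.
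{\em The Theory of Error-Correcting Codes}.
North-Holland, Amsterdam, 1977.

\bibitem{marton}
K.~Marton.
Error exponent for source coding with a fidelity criterion.
{\em IEEE Trans. Inform. Theory}, 20:197--199, 1974.

\bibitem{nagaoka}
H.~Nagaoka.
The converse part of the theorem for quantum Hoeffding bound.
arXiv:quant-ph/0611289, 2006.

\bibitem{ow}
T.J. Osborne and A.~Winter.
A quantum generalisation of Talagrand's inequality.
Online research note, 2009.

\bibitem{sagan}
B.E. Sagan.
{\em The Symmetric Group}.
Springer, New York, second edition, 2001.

\bibitem{winter}
A.~Winter.
{\em Coding Theorems of Quantum Information Theory}.
PhD thesis, Universit\"at Bielefeld, 1999.

\end{thebibliography}

\end{document}
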